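# An exact recovery condition for shared transfer functions with random, functionally dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-task additive model with shared transfer functions, each task selects one function per covariate from a common dictionary and scales it. We ask when the data determine these functions if every covariate is a smooth, invertible, cyclic function of time. A single task then determines none of its effects. We assume that the covariate trajectories carry independent smooth Gaussian perturbations of arbitrarily small amplitude, with spectra that do not decay too fast. We also assume nonzero weights, known dictionary sizes, and non-proportional candidates for each covariate. We prove that, almost surely, the functions, weights and assignments are stably recoverable in the Sobolev norm $H^{1/2}$ *if and only if every nonempty set of transfer functions is used by more tasks than it has members*. With $p$ covariates and one function per covariate, the threshold is exactly $p+1$ tasks. Above the threshold, the global least squares fit attains the univariate minimax rate in $H^{1/2}$. It also attains that rate in $L^2$ when the trajectories have sufficiently uniform speeds.

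**Index Terms:** Additive models, concurvity, dictionary learning, identifiability, multi-task learning.

## I. Introduction

Additive models are valued because their transfer functions can be read as the effects of the covariates. This reading fails when a function of one covariate can be replaced by functions of the others. The problem is called *concurvity* [2], and it remains a major obstacle to interpretation [3].

Fawzi, Sinn and Frossard [1] proposed sharing a small dictionary of transfer functions among many tasks. Their recovery theorem treats the coding step, with the dictionary known. It requires $\mu_{intra}+2(p-1)\mu_{inter}<1$, where the two quantities are the coherences within and between covariates. They justify a small $\mu_{inter}$ by approximate independence. Forecasting covariates are often strongly dependent, however. One of their own experiments uses temperature together with time of year.

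We show that sharing can take the place of independence, and we determine how much sharing is needed. In our design, each covariate of a task is an exact function of any other, through a slightly random trajectory. The dictionary, weights and assignments are all unknown. Under the assumptions of Sec. III, stable recovery in $H^{1/2}$ is equivalent to a strict form of Hall's marriage condition. The criterion involves neither the coherences nor the mean trajectories, and the number of tasks stays fixed as the sample size grows.

Classical univariate rates for additive components assume a nondegenerate joint density [4], [5]. Here even the pooled covariates lie on finitely many curves. Uniqueness theorems for dictionary learning such as [6] concern finite-dimensional atoms and require many signals for each support. The closest analytic results are the restricted spectral gaps of Bourgain and Yehudayoff [7] and of Boutonnet, Ioana and Salehi Golsefidy [8]. These use suitably chosen large sets of algebraic maps. DeWitt and Dolgopyat [9] obtain essential spectral gaps for volume-preserving systems in higher dimensions. An exact threshold requires more than a gap, so we compute the relevant essential norms exactly. This step is an analogue of strong convergence for random matrices [10], [11].

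Sec. II fixes notation and Sec. III gives the model. Sec. IV states the recovery condition, and Sec. V derives estimation rates. Sec. VI concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Let $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/\mathbb Z$. For a function on $\mathbb T$, put
$$\|f\|_r^2=\sum_{k\ne0}|k|^{2r}|\hat f(k)|^2 .$$
The space $H^r$ has squared norm $|\hat f(0)|^2+\|f\|_r^2$. We call $f$ *centered* if $\hat f(0)=0$.

An operator is *bounded below* if $\|Au\|\ge c\|u\|$ for some $c>0$. It is *essentially bounded below* if it has closed range and finite-dimensional kernel. Its distance to the compact operators is $\|A\|_{\rm ess}$. Constants $c,C$ may change from line to line.

### B. Concurvity review

Additive components can be estimated when their norms are controlled by the norm of their sum. A joint density bounded above and below gives this control [4]. Suppose instead that two covariates $x_1(t),x_2(t)$ are invertible functions of time. For every $u$, the transfer functions $u\circ x_1^{-1}$ and $-u\circ x_2^{-1}$ then cancel. No amount of data from that task separates the two effects.

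## III. Multi-task additive model with dependent covariates

There are $N$ tasks and $p\ge2$ covariates. Covariate $j$ has $L_j$ candidate functions $f_a$, indexed by $a=(j,l)$ with $l\in[L_j]$. Each pair $e=(m,j)$ in $\mathcal E=[N]\times[p]$ has a trajectory $x_e:\mathbb T\to\mathbb T$, an assigned function $a(e)=(j,l)$, and a weight $\lambda_e$. We observe the trajectories and
$$y_i^{(m)}=F_m(i/n)+\epsilon_i^{(m)},\qquad F_m=c_m+\sum_{j=1}^p g_{(m,j)}\circ x_{(m,j)},\qquad g_e=\lambda_ef_{a(e)},\tag{1}$$
for $i\in[n]$. The errors are independent centered Gaussians with a fixed positive variance. This is the model of [1], with intercepts and with either sign allowed for the weights. Fix an integer $s\ge2$.

**Assumption 1 (trajectories).** We have $x_e=\bar x_e+Z_e$, where $\bar x_e$ is any increasing $C^s$ diffeomorphism of $\mathbb T$. The $Z_e$ are independent copies of
$$\sum_{k\ge0}\sigma_k(\xi_k\cos2\pi kt+\tilde\xi_k\sin2\pi kt),$$
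with independent standard normal $\xi_k,\tilde\xi_k$. We require $\sigma_k>0$, $\sum_k k^s\sigma_k<\infty$, and $\sigma_k\ge k^{-C\log\log k}$ for large $k$. We condition on $x_e'>0$ for all $e$.

This allows sufficiently smooth Matérn processes and some $C^\infty$ processes, at any amplitude.

Fix $B>1$. Let $\Theta$ contain all models (1) with arbitrary assignments, centered functions, and
$$\|f_a\|_s\le B,\qquad 1/B\le|\lambda_e|\le B,\qquad |c_m|\le B .$$

**Assumption 2 (true model).** The true model is nonrandom and satisfies these bounds strictly. Every $f_a$ is nonzero and is used by some task. No two functions for the same covariate are proportional.

Under Assumption 2, the components $g_e$ determine the assignments, weights and functions, up to renaming and rescaling the functions.

## IV. Recovery condition

**Definition 1.** The true model is *$r$-stable* if there is a finite $C$ such that every model in $\Theta$, with components $\tilde g_e$ and regression functions $\tilde F_m$, satisfies
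$$\sum_e\|\tilde g_e-g_e\|_r^2\le C\sum_m\|\tilde F_m-F_m\|_r^2.\tag{2}$$

The constant may depend on the true model and the trajectories. Stability implies global identifiability in $\Theta$.

**Definition 2.** The *sharing graph* joins task $m$ to function $a(e)$ by the edge $e=(m,j)$. Let $\mathcal N(\mathcal A)$ be the set of tasks that use a function in $\mathcal A$. Put
$$h=\min_{\mathcal A\ne\emptyset}\frac{|\mathcal N(\mathcal A)|}{|\mathcal A|},\qquad \kappa=\max_e\frac{\max_t x_e'(t)}{\min_t x_e'(t)} .$$

**Theorem 1 (Recovery condition).** *Let Assumptions 1 and 2 hold, and fix $r\in[0,1/2]$. Almost surely:*

*(a) If $h>\kappa^{1-2r}$, the model is $r$-stable.*

*(b) The model is $\tfrac12$-stable if and only if $h>1$.*

*(c) If $h<1$, an infinite-dimensional space of $H^{1/2}$ perturbations of the transfer functions leaves every $F_m$ unchanged.*

Counting edges shows that $h>1$ whenever each function is used by at least $p+1$ tasks. When all $L_j=1$, we have $h=N/p$, so $p+1$ tasks are necessary and sufficient. The perturbations in (c) need not lie in $H^s$.

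Two examples explain the hypotheses. In both, all $L_j$ and all weights equal one.

*Random phase lags alone are not enough.* Suppose $x_e(t)=t+\beta_e$. By Dirichlet's approximation theorem, some frequencies $k$ make all $k\beta_e$ arbitrarily close to integers. Opposite sinusoids in two covariates then almost cancel in every task. Stability fails for every $N$.

*Stability in $L^2$ needs more than $h>1$.* Take $p=2$, any $N\ge3$, and $\phi_m=x_{(m,2)}\circ x_{(m,1)}^{-1}$. With positive probability, the maps $\phi_m\circ\phi_1^{-1}$, $m\ge2$, play ping-pong on disjoint closed arcs. The orbit of a small arc outside those arcs has a nonconstant invariant indicator $u$. The perturbation $(-u\circ\phi_1,u)$ is invisible in every task, and its smooth approximations violate (2) for $r=0$.

The proof has three parts. First, at high frequencies the design acts like an operator on a tree covering the sharing graph. Its coefficients are $\lambda_e(x_e')^{r-1/2}$, so the speeds disappear at $r=1/2$. Second, Hall's condition bounds this operator below. Third, local perturbations of the trajectories exclude the remaining finite-dimensional families of false solutions.

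Several ideas come from earlier work. Excluding nearby short cycles before applying the trace method is due to Friedman [12]. Conditioning on that structure and then using fresh randomness follows [13]. We also use Stallings' folding [14], the variance recursion of Gaussian belief propagation [15], and dimension counting in the spirit of [16].

## V. Least squares estimation

Let $\hat g_e$ be the components of a global minimizer of the residual sum of squares over $\Theta$. This is problem (P) of [1], with the constraints of $\Theta$ in place of its penalized spline expansion.

**Theorem 2.** *Let Assumptions 1 and 2 hold, fix $r\in[0,1/2]$, and let $n\to\infty$ with $N$ fixed. For almost every set of trajectories:*

*(a) If $h>\kappa^{1-2r}$, then*
$$\sum_e\|\hat g_e-g_e\|_r^2=O_P\big(n^{-2(s-r)/(2s+1)}\big).$$
*The assignments are correct, up to renaming, with probability tending to one.*

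*(b) If the trajectories are $C^\infty$ and $h<1/\kappa$, the minimax $L^2$ risk for the components is not $O(n^{-\varepsilon})$ for any $\varepsilon>0$. This holds even with known weights and assignments.*

The rate in (a) is the minimax rate for a single univariate function. For $r=0$ this is Stone's theorem [18]. For other $r$, optimality follows by interpolation from his lower bound for the first derivative.

## VI. Conclusion

For randomly perturbed cyclic trajectories, the sharing graph alone decides whether the model is stably recoverable in $H^{1/2}$. Three questions remain open. The constant in (2) is not explicit. Stability in $L^2$ is not characterized when $1<h\le\kappa$. Finally, Theorem 2 concerns the global minimizer and does not show that the alternating algorithm of [1] finds it.

## Appendix

In parts A–C we use the unconditioned Gaussian law and work on the event
$$\Omega=\{\Lambda^{-1}\le x_e'\le\Lambda,\ |x_e''|\le\Lambda\text{ for all }e\}.$$
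Countably many such events cover the conditioning event of Assumption 1.

Let $\mathbb F$ be the free group on $\mathcal E$. It acts on $\mathbb T$, with $e$ acting as $x_e$ and $(vw)t=v(wt)$. We write $|w|$ for reduced length and $w'$ for the derivative of the map $w$.

### A. Local perturbations

Let $\|\psi\|_*^2\asymp\sum_k|\hat\psi(k)|^2/\sigma_{|k|}^2$ be the squared Cameron–Martin norm of $Z_e$. If $\tau^2\sum_i\|\psi_i\|_*^2\le1$, then on an enlarged probability space
$$x_e=x_e^0+\tau\sum_i\xi_i\psi_i,\tag{3}$$
where the $\xi_i$ are independent standard normals, independent of $x_e^0$ and of the other trajectories.

To see this, let $W$ be the vector of Paley–Wiener integrals of the $\psi_i$, with covariance $\Sigma$. Put $\xi=\tau W+(I-\tau^2\Sigma)^{1/2}\xi^*$ with an independent standard normal vector $\xi^*$. Then $\xi$ is standard normal and uncorrelated with $x_e^0$.

We take all bump functions from a Gevrey class with Fourier transform $O(e^{-\sqrt{|k|}})$. They have finite Cameron–Martin norm.

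At *level* $\ell$, set
$$M=M_\ell=\lceil\exp(e^{\ell^2})\rceil,\qquad \tau=\tau_\ell=M^{-\ell^3},\qquad \delta_\ell=M^{-1/2}.$$
For every fixed $C$,
$$C^{\ell^5}=M_{\ell-1}^{o(1)},\qquad \tau_\ell^{-1}=M_{\ell+1}^{o(1)}.\tag{4}$$
Fix a bump $\psi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $\psi_i(t)=\psi(Mt-i)$, periodized, for $i\in[M]$. Splitting the Fourier sum at $|k|=M^2$ gives $\|\psi_i\|_*^2\le M^{C\ell^2}$. Thus (3) applies to every edge when $\ell$ is large.

Almost surely, at all large levels, every $|\xi_i|\le M$. We compute probabilities at level $\ell$ conditionally on this bound and on $x^0$. The $\xi_i$ remain independent. We may assume that all resulting maps satisfy the bounds of $\Omega$ with $3\Lambda$ and are within $M^{-2}$ of $x^0$.

A *path* consists of a starting point and a sequence of letters $e^{\pm1}$. Its vertices are the successive images under $x^0$. The *site* of a step is $(e,t)$, where $t$ is the vertex before a step $e$, or after a step $e^{-1}$. Two distinct steps are *partners* if their sites have the same $e$ and positions within $4/M$. In a family of paths, a step without a partner is *isolated*.

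Consider paths of length at most $\ell^5$. Replacing $x^0$ by $x$ and moving the starting points by $M^{-2}$ moves each vertex by $o(1/M)$. Given an isolated step, choose the nearest bump of its trajectory. This bump equals one near that step and vanishes near all other steps. Its coefficient $\xi$ therefore affects no other path. Near its starting point, the path containing the step acts as
$$t\longmapsto\Phi_2\big(\Phi_1(t)\pm\tau\xi\big).\tag{5}$$
Here $\Phi_1,\Phi_2$ are diffeomorphisms that do not depend on $\xi$. They and their inverses have first and second derivatives bounded by $C^{\text{length}}$.

### B. Short cycles

A *$\delta$-diagram* is a finite connected graph with oriented edges labelled by $\mathcal E$ and a position in $\mathbb T$ for each vertex, subject to two conditions:

- Edges with the same label share neither source nor target.
- An edge labelled $e$ from position $t$ to position $t^*$ satisfies $|x_e(t)-t^*|\le\delta$.

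A *tangle* is a diagram with more edges than vertices. Equivalently, its closed walks at some vertex spell two noncommuting words.

A labelled graph that violates the first condition can be *folded* by repeatedly identifying offending edges. Each fold removes an edge and multiplies the error $\delta$ by at most $C$.

**Lemma 1.** *Almost surely:*

*(a) For large $\ell$, words of length at most $\ell^4$ that move a common point by at most $1/M_\ell$ commute.*

*(b) There is no tangle with error zero.*

*(c) Only countably many points have a nontrivial stabilizer.*

*Proof.* A *bad configuration* at level $k$ consists of $q\in\{1,2\}$ points of a fixed $\delta_{k+1}$-net and $q+1$ paths of length at most $k^5$, with two properties:

- Each path starts at one of these points and, under $x$, ends within $C^{k^5}\delta_{k+1}$ of one of them.
- The $i$th path has a step that is isolated among the first $i$ paths.

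There are at most $C^{k^5}\delta_{k+1}^{-q}$ candidates. Integrate the variables in (5), starting with the last path. Each candidate is bad with probability at most $(C^{k^5}\delta_{k+1}/\tau_k)^{q+1}$. The total is at most $C^{k^5}\delta_{k+1}\tau_k^{-3}$, which is summable by (4). So large levels have no bad configuration.

We show that, for large $\ell$, a $\delta_\ell$-tangle with at most $2\ell^4$ edges would produce one. Let $n_k$ be the least number of edges in a $\delta_k$-tangle. This is nondecreasing in $k$. Hence $\lfloor\log_2n_k\rfloor$ is constant on an interval $[k_0,k_1]\subset[\ell/2,\ell]$ of length at least $c\ell/\log\ell$.

Take a smallest $\delta_{k_1}$-tangle $\Gamma_{k_1}$. It has no leaves. For $k_0\le k<k_1$, obtain $\Gamma_k$ from $\Gamma_{k+1}$ by merging vertices within $5/M_k$ of each other and folding. By (4), $\Gamma_k$ is a $\delta_k$-diagram. It retains the two noncommuting words, so it is a tangle.

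The graph $\Gamma_{k_0}$ has more than half as many edges as $\Gamma_{k_1}$. Some edge $\epsilon$ is therefore never merged with another. Each $\Gamma_k-\epsilon$ has one or two components, and each component contains a cycle.

As $k$ decreases, the number of components cannot increase. Neither can the girth of the component at either end of $\epsilon$. The number of components and the integer parts of the binary logarithms of these girths change only $O(\log\ell)$ times. Choose consecutive levels $k+1,k$ at which all three agree.

Take a shortest cycle in each component of $\Gamma_{k+1}-\epsilon$. Its image in $\Gamma_k$ contains a cycle, so that image has more than half as many edges. Thus each chosen cycle has an edge that is merged with no other edge of the chosen cycles.

Choose a base point on each cycle. Add a walk between base points, possibly the same one, that crosses $\epsilon$ exactly once and has length at most $4\ell^4+1$. Round the base points to the net. Partner steps would have been merged in $\Gamma_k$. The cycles followed by this walk therefore form a bad configuration at level $k$, a contradiction.

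This proves (b). For (a), two noncommuting words as in the statement form two loops that fold to an excluded tangle.

For (c), an orbit with a nontrivial stabilizer contains a simple cycle, whose sites are distinct. Fix its word $w$ and a large level $\ell$. Consider the fixed points of $w$ whose sites with equal labels are more than $5/M_\ell$ apart. In a fine $\delta$-net, each gives a point that $w$ moves by $O(\delta)$ and whose path has an isolated step. By (5), the expected number of such net points is bounded uniformly in $\delta$. Fatou's lemma shows that there are finitely many such fixed points. A union over words, levels and orbits proves (c). ∎

### C. Reduction to trees

Let $U_wu=\sqrt{w'}\,u\circ w$, a unitary operator on $L^2(\mathbb T)$. Given finitely many continuous complex matrix functions $c_w$, define
$$P=\sum_wc_wU_w,\qquad (P_t\zeta)(v)=\sum_wc_w(vt)\zeta(wv).$$
The operator $P_t$ acts on vector-valued $\ell^2(\mathbb F)$. The two constructions obey the same rules for products and adjoints. We view $\mathbb F$ as a tree with edges $\{v,ev\}$.

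**Theorem 3.** *Almost surely, for all such coefficients simultaneously,*
$$\|P\|_{\rm ess}=\sup_t\|P_t\|.$$
*Consequently, $P$ is essentially bounded below if and only if the $P_t$ are uniformly bounded below.*

*Proof.* The second statement follows by applying the first to $CI-P^*P$ for large $C$.

Let $t$ have trivial stabilizer and let $\zeta$ have finite support. Test $P$ on $\sum_v\zeta(v)U_{v^{-1}}u$, where $u$ is a unit vector supported in an arc shrinking to $t$. These functions tend weakly to zero, and they give $\|P\|_{\rm ess}\ge\|P_t\zeta\|/\|\zeta\|$. Such $t$ are dense by Lemma 1(c). This proves one inequality.

For the other, density reduces the problem to one deterministic family of smooth coefficients. Put $H=P^*P$. After rational rescaling, it suffices to show that almost surely $\sup_t\|H_t\|\le1$ implies $\|H\|_{\rm ess}\le1$. Let $R\ge1$ bound the word lengths in $H$.

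*Step 1: frequency localization.* Suppose $\|H\|_{\rm ess}>\rho>1$. The operator $H$ is self-adjoint and bounded on the Sobolev space of order one. Its dyadic frequency blocks therefore have norms at most $C2^{-|i-i^*|}$.

Partition the dyadic indices into consecutive groups of size $D$, discard the blocks between different groups, and average over the $D$ offsets. This changes $H$ by $O(1/D)$ in norm. For large $D$, some offset still has essential norm above $\rho$. Hence, for infinitely many dyadic $\omega$, there is a unit vector $u$ with frequencies $2^{-D-1}\omega\le|k|\le\omega/2$ and $\langle Hu,u\rangle>\rho$.

Let $K$ be convolution with $\varphi(t)=\omega\,\mathrm{sign}(t)\mathbf 1_{|t|\le1/\omega}$. Its multiplier is bounded away from zero on this band. Jensen's inequality gives
$$\|K^*H^bK\|\ge c\rho^b\quad\text{for all integers }b\ge1.\tag{6}$$

For $M_{\ell+1}\le\omega<M_{\ell+2}$, work at level $\ell$ and put $b=\ell^3$. We will prove that, almost surely for large dyadic $\omega$,
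$$\|K^*H^bK\|\le Cb^3\log\omega=e^{o(b)}.\tag{7}$$
This contradicts (6).

*Step 2: freezing the coefficients.* Let $\mathsf H_z$ be the tree matrix computed with $x^0$ and restricted to words of length at most $2Rb$. Its entries are within $C^bM^{-2}$ of those of $H_z$. Using also Lemma 1(a) at level $\ell-1$, we may condition on $x^0$ with these properties:

- **(P1)** $\|\mathsf H_z\|\le1+1/b$ for every $z$.
- **(P2)** For each $y$, the words of length at most $2Rb$ that move $y$ by at most $\delta_\ell$ under $x^0$ are powers of one word.

Write $H^b=\sum_{|w|\le Rb}d_wU_w$, and let $d_w^0$ be the coefficients computed with $x^0$. The kernel of $K^*U_wK$ is
$$k_w(y,y^*)=\int\varphi(t-y)\sqrt{w'(t)}\,\varphi(wt-y^*)\,dt .$$
Let $G$ have kernel $\sum_w\bar d_wk_w$, where
$$\bar d_w(y,y^*)=\tfrac12\big(d_w^0(y)+d^0_{w^{-1}}(y^*)^*\big).$$
Then $G$ is self-adjoint. The coefficients are $C^b$-Lipschitz, so $\|G-K^*H^bK\|\le C^bM^{-2}\le1$.

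Define $k_w^+$ and $k_w^-$ by replacing $\varphi$ with $|\varphi|$, and $\sqrt{w'}$ with $1$ and $w'$ respectively. Then
$$|k_w|\le\sqrt{k_w^+k_w^-},\qquad \int k_w^+\,dy^*=\int k_w^-\,dy=4,\qquad k_w^\pm\le2\omega.\tag{8}$$
For the rest of the proof, words act through $x^0$ except inside these kernels.

*Step 3: factoring the coefficients.* Let $w=vu$ without cancellation, and put $z=uy$. Then $d_w^0(y)=\mathsf H_z^b(u^{-1},v)$. A walk from $u^{-1}$ to $v$ with jumps of length at most $R$ must visit a word of length at most $R$. Let $Q$ project onto the longer words. Splitting at the first such visit gives
$$\mathsf H_z^b(u^{-1},v)=\sum_{i=0}^b\sum_{|o|\le R}(Q\mathsf H_z)^i(u^{-1},o)\,\mathsf H_z^{b-i}(o,v).$$
Its norm is at most $\alpha_z(u^{-1})\alpha_z(v)$, where
$$\alpha_z(v)^2=\sum_{i=0}^b\sum_{|o|\le R}\Big(\|(Q\mathsf H_z)^i(v,o)\|^2+\|\mathsf H_z^i(o,v)\|^2\Big).$$
The function $\alpha_z(v)$ is $C^b$-Lipschitz in $z$. Put $\beta_z=\alpha_z+\delta_\ell$. If $k_w(y,y^*)\ne0$, then $|uy-v^{-1}y^*|\le1/M$. Together with (P1), this gives
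$$\|\bar d_w(y,y^*)\|\le\beta_{uy}(v)\,\beta_{v^{-1}y^*}(u^{-1}),\qquad \sum_{|v|\le Rb}\beta_z(v)^2\le Cb.\tag{9}$$

*Step 4: the trace expansion.* Let $q=2\lceil\log\omega\rceil$. Expand $\mathbb E\operatorname{tr}G^q$ over words $w_1,\dots,w_q$ and points $y_0,\dots,y_q=y_0$. Path $i$ is the path of the reduced word $w_i$ from $y_{i-1}$.

Suppose path $i$ has an isolated step in this family, and integrate its variable $\xi$. The density $\varrho$ of $\pm\tau\xi$ is within $C\tau^{-1}e^{-M^2/2}$ of a $C\tau^{-2}$-Lipschitz function. By (5),
$$\mathbb E_\xi k_w=\iint\varphi(t-y)\sqrt{\Phi_1'(t)}\;\varrho(\Phi_2^{-1}z-\Phi_1t)\sqrt{(\Phi_2^{-1})'(z)}\;\varphi(z-y^*)\,dz\,dt .$$
Since $\int\varphi=0$,
$$\|\bar d_w\,\mathbb E_\xi k_w\|\le C^b\tau^{-2}(\omega^{-1}+e^{-M^2/2})\le\delta_\ell.\tag{10}$$
This variable affects no other path. We can therefore use (10) for all such paths at once.

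Now suppose every step of path $i$ has a partner. Write $w_i=vu$, where $u$ ends with the last step that has a partner in paths $1,\dots,i$. Take $u$ empty if there is no such step.

We claim that $u$ belongs to a set $\mathcal U_i$ of size at most $Cqb^2$, determined by $y_{i-1}$ and the earlier paths. By (P2), only $O(b)$ words of length at most $Rb$ take $y_{i-1}$ to within $5/M$ of a given point. This handles a partner on an earlier path.

A partner on path $i$ itself gives two nested initial words $u_1\ne u_2$ with $u_2=u_1w_*^k$, where $w_*$ is the word in (P2) and $|k|=O(b)$. Right multiplication by $w_*$ translates the tree along an axis, and the geodesic from $u_1$ to $u_2$ contains a segment of this axis. Thus the shorter word $u_1$ lies on one of the two rays from the identity to the ends of the axis. There are $O(b^2)$ such pairs, and $u$ is within one step of a member of its pair. This proves the claim.

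If $v$ is nonempty, its first step has a partner on a later path. Counting backwards from $y_i$ puts $v$ in a set $\mathcal V_i$ of size at most $Cqb^2$, determined by $y_i$ and the later paths.

By (8)–(10), in either case the $i$th factor is bounded by $\sqrt{W_i^+W_i^-}$, where
$$W_i^+=\delta_\ell+k^+_{w_i}(y_{i-1},y_i)\sum_{w_i=vu,\ u\in\mathcal U_i}\beta_{uy_{i-1}}(v)^2,$$
$$W_i^-=\delta_\ell+k^-_{w_i}(y_{i-1},y_i)\sum_{w_i=vu,\ v\in\mathcal V_i}\beta_{v^{-1}y_i}(u^{-1})^2 .$$
Given $y_{i-1}$ and the earlier paths, $\sum_{w_i}\int W_i^+dy_i\le Cqb^3$. Given $y_i$ and the later paths, $\sum_{w_i}\int W_i^-dy_{i-1}\le Cqb^3$.

Apply Cauchy–Schwarz to the whole expansion. In each of the two products, use $k^\pm\le2\omega$ for the factor that closes the cycle, and integrate the other factors successively. We obtain
$$\mathbb E\operatorname{tr}G^q\le C\omega\,(Cqb^3)^q .$$
By Markov's inequality, (7) fails with conditional probability $O(1/\omega)$. This is summable over dyadic $\omega$. ∎

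### D. Lower bounds from Hall's condition

For $\gamma\ge1$, call a finite bipartite graph of tasks and functions *$\gamma$-expanding* if $|\mathcal N(\mathcal A)|>\gamma|\mathcal A|$ for every nonempty set of functions.

**Lemma 2.** *Fix such a graph and numbers $b_e>0$. On a tree covering one of its components, let $T$ be a weighted adjacency operator from functions to tasks. Suppose each coefficient above $e$ has square in $[b_e,\gamma b_e]$. There are $c,R>0$, depending only on the graph, $\gamma$ and the $b_e$, such that*
$$\sum_{m\notin\mathcal Z}|T\zeta(m)|^2\ge c\|\zeta\|^2$$
*for every set $\mathcal Z$ of task vertices that are pairwise more than $R$ apart.*

*Proof.* For a nonnegative vector $z$ indexed by edges, put
$$\rho_e=\sum_{\substack{d\ne e\\ \text{same task}}}b_dz_d,\qquad \Psi_e(z)=\Bigg(\sum_{\substack{d\ne e\\ \text{same function}}}\frac{b_d}{\rho_d}\Bigg)^{-1},$$
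with $1/0=\infty$. Every function has degree at least two, so $\Psi$ is finite and continuous.

We claim that $\gamma\Psi(z)<z$ for some $z>0$. For $\varepsilon>0$, Brouwer's theorem gives $z>0$ in the unit simplex with $\gamma\Psi(z)+\varepsilon\mathbf 1=\vartheta z$. If $\vartheta\le1$ for some $\varepsilon$, the claim holds. Otherwise a limit as $\varepsilon\to0$ gives $z\ne0$ with $\gamma\Psi(z)\ge z$.

In that case let $\mathcal A$ contain the functions incident to an edge with $z_e>0$. If $z_e>0$, then $\rho_d>0$ for every other edge $d$ of that function. Hence
$$\pi_e=\frac{b_ez_e}{b_ez_e+\rho_e}$$
is defined at each task in $\mathcal N(\mathcal A)$ and sums to one there.

At a function with only one positive $z_e$, the $\pi_e$ sum to at most one. At any other function in $\mathcal A$, all $Q_e=b_e/\rho_e$ are finite. Summing over the edges $d$ of that function,
$$\pi_e\le\frac{Q_e}{Q_e+\gamma^{-1}\sum_{d\ne e}Q_d}\le\frac{\gamma Q_e}{\sum_dQ_d}.$$
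Thus $|\mathcal N(\mathcal A)|=\sum_e\pi_e\le\gamma|\mathcal A|$, a contradiction. The claim follows.

Root the tree at any task $o$, and let $\zeta$ have finite support. For a task $m\ne o$, let $e$ be its parent edge and let $d$ range over its child edges. Write $\zeta_e,\zeta_d$ for the values at their function ends. For $\eta>0$, Cauchy–Schwarz gives
$$\frac{|T\zeta(m)|^2}{\eta}\ge\frac{b_e|\zeta_e|^2}{\eta+\gamma\rho_e}-\sum_d\frac{|\zeta_d|^2}{z_d}.$$
Sum over $m\ne o$. As $\eta\to0$, the coefficient of a function with parent edge $e$ tends to $1/(\gamma\Psi_e)-1/z_e>0$. A fixed small $\eta$ therefore proves the lemma for $\mathcal Z=\{o\}$.

It follows that the projection $\Pi=T(T^*T)^{-1}T^*$ satisfies $\Pi(o,o)\le1-3\varepsilon$ for a uniform $\varepsilon>0$. Polynomial approximation of the inverse gives an operator within $\varepsilon$ of $\Pi$ whose entries vanish beyond a uniform distance $R$. Its compression to $\mathcal Z$ is diagonal. So the compression of $\Pi$ has norm at most $1-\varepsilon$. At least a fraction $\varepsilon$ of $\|T\zeta\|^2$ thus lies outside $\mathcal Z$. ∎

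For any assignment and weights, define the design operator on $H^r$ by
$$(A_\lambda f)_m=\sum_{e=(m,j)}\lambda_e\,f_{a(e)}\circ x_e .$$
For $0<r<1$, the Fourier multiplier $|k|^r$ has the form
$$D^ru(t)=C_r\int_{\mathbb R}\frac{u(t)-u(z)}{|t-z|^{1+r}}\,dz .$$
After a change of variables, both $D^r(u\circ x_e)$ and $(x_e')^r(D^ru)\circ x_e$ are integrals of $u(x_e(t))-u(x_e(z))$. Their kernels differ by $O(\min\{|t-z|^{-r},|t-z|^{-1-r}\})$. The difference is therefore bounded on $L^2$, and compact from $H^r$ to $L^2$. The same kernel bound applies to the commutator of $D^r$ with a smooth cutoff.

Consequently, modulo compact operators, $A_\lambda$ is unitarily equivalent to
$$P=\sum_e\lambda_e(x_e')^{r-1/2}E_{m,a(e)}U_e,\tag{11}$$
where $E_{m,a}$ is a matrix unit. This is immediate for $r=0$. The graph of $P_t$ joins $(m,v)$ to $(a(e),ev)$. It is a forest covering the sharing graph, because distinct edges carry distinct free generators.

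Put $\gamma=\kappa^{1-2r}$. If the graph is $\gamma$-expanding and the weights are nonzero, Lemma 2 and Theorem 3 show that $A_\lambda$ is essentially bounded below.

We can also discard a short interval of one task $m$. Let $t_0$ have trivial stabilizer. Choose an arc around $t_0$ that is disjoint from its images under all nontrivial words of length at most $R$. Let $\chi$ multiply task $m$ by a smooth cutoff that equals one outside this arc and vanishes on a smaller open arc $I\ni t_0$. The affected tree vertices are more than $R$ apart, so $\chi A_\lambda$ is essentially bounded below. For some integer $C_0$,
$$\|u\|_{H^r}\le C_0\|\chi A_\lambda u\|_{H^r}+C_0\|S_{C_0}u\|_{H^r}\quad\text{for all }u,\tag{12}$$
where $S_{C_0}$ keeps the frequencies up to $C_0$. The cutoffs can be taken from a fixed countable family.

### E. Excluding exact false solutions

**Lemma 3.** *Almost surely the following holds. Give any subset of the tasks an assignment $\tilde a$ whose graph is $\gamma$-expanding. Take any nonzero weights $\tilde\lambda_e$, functions $\tilde f_a\in H^r$ and real numbers $\nu_e$. Put*
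$$u_e=\tilde\lambda_e\tilde f_{\tilde a(e)}-\nu_ef_{a(e)} .$$
*If $\sum_ju_{(m,j)}\circ x_{(m,j)}$ is constant for each of these tasks, then every $u_e$ is constant.*

*Proof.* Let $S(u)$ be the closed set of points that have no neighborhood on which $u$ is almost everywhere constant.

*Step 1: each $S(u_e)$ is countable.* Fix the tasks, the assignment, an edge $e=(m,j)$, a cutoff $\chi$ with its arc $I$, and $C_0$. Consider solutions whose parameters have norm at most $C_0$ and whose design operator satisfies (12). Let $\theta\in\mathbb R^D$ collect $\tilde\lambda$, $\nu$, the constants in the equations, and $S_{C_0}\tilde f$.

Fix rational open arcs $J_1,\dots,J_{D+1}$ with disjoint closures in $I$. We show that almost surely no such solution has $u_e$ nonconstant on every $x_e(J_i)$. This event is a projection of a Borel set, so it is measurable in the completed probability space.

Apply (3) with bumps that have disjoint supports in $I$ and equal one on the respective $J_i$. Fix everything except $\xi\in\mathbb R^{D+1}$. Suppose that $\xi$ and $\xi^*$ admit such solutions, with parameters $\theta$ and $\theta^*$.

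The equations multiplied by $\chi$ do not depend on $\xi$. Subtracting them and using (12) gives $\|\tilde f-\tilde f^*\|_{H^r}\le C|\theta-\theta^*|$. On $J_i$, the two trajectories differ by a constant. The equation of task $m$ then gives
$$\big\|u_e-u_e(\cdot+\tau(\xi_i^*-\xi_i))\big\|_{L^2(x_e(J_i))}\le C|\theta-\theta^*| .$$
Because $u_e$ is nonconstant on this arc, some smooth $\psi$ supported there has $\int u_e\psi'\ne0$. Testing against $\psi$ bounds the left side below by $c|\xi_i-\xi_i^*|$ whenever $|\xi_i-\xi_i^*|\le c$. Here $c>0$ depends on the first solution.

Sort the solutions by a rational lower bound for $c$ and by small cubes containing $\xi$. On each of these countably many pieces, $\xi$ is a Lipschitz function of $\theta\in\mathbb R^D$. The possible $\xi$ therefore form a null set in $\mathbb R^{D+1}$.

Take the union over all the fixed data. For every solution, $x_e^{-1}S(u_e)$ is then finite near each point with trivial stabilizer. By Lemma 1(c), $S(u_e)$ is countable.

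*Step 2: each $\tilde f_a$ is continuous.* Let $X_a$ be the closed set of points near which $\tilde f_a$ has no continuous version. The true functions are continuous, so $X_{\tilde a(e)}\subset S(u_e)$ and $X_a$ is countable. The equation of each task gives
$$x_e^{-1}X_{\tilde a(e)}\subset\bigcup_{\substack{d\ne e\\ \text{same task}}}x_d^{-1}X_{\tilde a(d)}.\tag{13}$$

Suppose some $X_a$ is nonempty. Transfinite Cantor–Bendixson derivatives commute with homeomorphisms and with finite unions of closed sets. They therefore preserve (13). At the last stage where some derivative is nonempty, we obtain finite sets $X_a^*$ satisfying (13).

Join $(m,t)$ to $(\tilde a(e),x_e(t))$ by an edge labelled $e=(m,j)$ whenever $x_e(t)\in X^*_{\tilde a(e)}$. The resulting graph is finite, and its components are diagrams with error zero. Task vertices have degree at least two by (13). Function vertices have their degree in the sharing graph, also at least two. By Lemma 1(b), every component is a cycle.

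Thus each function in $\mathcal A=\{a:X_a^*\ne\emptyset\}$ has degree two, and each task in $\mathcal N(\mathcal A)$ has at least two edges to $\mathcal A$. This gives $|\mathcal N(\mathcal A)|\le|\mathcal A|$, a contradiction.

Finally, $u_e$ is continuous and locally constant outside a countable closed set. Its range is countable and connected, so it is constant. ∎

### F. Proof of Theorem 1

*Uniqueness.* Assume $h>\gamma=\kappa^{1-2r}$. Suppose a model in $\Theta$ has the true regression functions, up to constants. In its sharing graph, choose an inclusion-maximal set $\mathcal A_0$ of functions with $|\tilde{\mathcal N}(\mathcal A_0)|\le\gamma|\mathcal A_0|$. It may be empty.

Delete $\mathcal A_0$ and its tasks. By maximality, what remains is $\gamma$-expanding. Lemma 3 and centering give $\tilde g_e=g_e$ on all remaining tasks.

Every true function used by a remaining task is therefore proportional to a competing function outside $\mathcal A_0$ for the same covariate. Distinct true functions require distinct competing functions, by Assumption 2. Both dictionaries have $\sum_jL_j$ members. Hence the set $\mathcal B$ of the other true functions has $|\mathcal B|\ge|\mathcal A_0|$. Only deleted tasks use $\mathcal B$, so
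$$|\mathcal N(\mathcal B)|\le\gamma|\mathcal A_0|\le\gamma|\mathcal B| .$$
Since $h>\gamma$, both $\mathcal B$ and $\mathcal A_0$ are empty. All components agree.

*Part (a).* Choose one reference edge for each true function. Consider
$$\mathcal L(\dot\lambda,\dot f)=A_\lambda\dot f+A_{\dot\lambda}f\pmod{\text{constants}},$$
for centered $\dot f\in H^r$ and for $\dot\lambda$ vanishing on the reference edges. This operator is essentially bounded below, because $A_\lambda$ is.

If $\mathcal L(\dot\lambda,\dot f)=0$, Lemma 3 gives $\lambda_e\dot f_{a(e)}+\dot\lambda_ef_{a(e)}=0$ for all $e$. The reference edges give $\dot f=0$, and then $\dot\lambda=0$. Thus $\mathcal L$ is bounded below.

Suppose (2) fails along a sequence of models. The class $\Theta$ is compact in the $H^r$ topology, so a subsequence converges to a model with the true regression functions, up to constants. By uniqueness, its assignments eventually equal the true ones after renaming.

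Rescale its functions so that the reference weights equal the true weights. The parameter differences $\Delta$ then tend to zero. The regression functions differ by $\mathcal L\Delta+O(\|\Delta\|^2)$ modulo constants, while the components differ by $O(\|\Delta\|)$. So (2) holds along the subsequence with a fixed constant, a contradiction.

*Part (b).* Sufficiency is (a) with $r=1/2$. For necessity, suppose the model is $\frac12$-stable and $|\mathcal N(\mathcal A)|\le|\mathcal A|$ for some nonempty $\mathcal A$. Differentiating (2) in smooth directions and using density gives
$$\sum_e\|\lambda_e\dot f_{a(e)}+\dot\lambda_ef_{a(e)}\|_{1/2}^2\le C\|A_\lambda\dot f+A_{\dot\lambda}f\|_{1/2}^2\tag{14}$$
for all $\dot\lambda$ and all $\dot f\in H^{1/2}$.

Let $A$ be the restriction of $A_\lambda$ to the functions in $\mathcal A$ and the tasks in $\mathcal N(\mathcal A)$, with both spaces taken modulo constants. By (14), $A$ is bounded below. By Theorem 3, so is its tree operator $T$.

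At $r=1/2$ the coefficients in (11) are constant. Thus $T$ is a matrix over the reduced group algebra $C_{\rm red}^*(\mathbb F)$, which has a faithful trace. For the isometry $V=T(T^*T)^{-1/2}$,
$$|\mathcal A|=\operatorname{Tr}V^*V=\operatorname{Tr}VV^*\le|\mathcal N(\mathcal A)|.\tag{15}$$
Equality must hold. Faithfulness gives $VV^*=I$, so $T$ is invertible.

Theorem 3 gives a unital $*$-homomorphism from $C_{\rm red}^*(\mathbb F)$ to the bounded operators modulo compacts. Hence $A$ is Fredholm. By Pimsner and Voiculescu [17], $K_1(C_{\rm red}^*(\mathbb F))$ is generated by the classes of the free generators. Their images are represented by the unitaries $U_e$, which have index zero. So $A$ has index zero, since passing modulo constants removes equally many dimensions on each side. Being injective, $A$ is onto.

The tasks in $\mathcal N(\mathcal A)$ have $p|\mathcal A|>|\mathcal A|$ edges. One of them, $e$, therefore leads to a function that lies outside $\mathcal A$ or has a second edge. Let $\dot\lambda$ be the indicator of $e$. Solve $A\dot f=-A_{\dot\lambda}f$, with $\dot f=0$ outside $\mathcal A$.

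The right side of (14) vanishes, so every term on the left vanishes. The choice of $e$ forces $\dot f_{a(e)}$ to be constant. The term for $e$ then equals $\|f_{a(e)}\|_{1/2}^2>0$, a contradiction.

*Part (c).* Choose an inclusion-minimal $\mathcal A$ with $|\mathcal N(\mathcal A)|<|\mathcal A|$, and define $A$ and $T$ as above. Let $\mathcal M\subset\mathcal N(\mathcal A)$ be nonempty. The functions in $\mathcal A$ that $\mathcal M$ does not use form a proper subset $\mathcal A_1$. By minimality,
$$|\mathcal A_1|\le|\mathcal N(\mathcal A_1)|<|\mathcal A|-|\mathcal M| .$$
So $\mathcal M$ uses more than $|\mathcal M|$ functions of $\mathcal A$.

Lemma 2, with tasks and functions exchanged, shows that $T^*$ is bounded below. By Theorem 3, $A$ has closed range. If its kernel were finite-dimensional, $T$ would be bounded below, contradicting (15). The kernel is therefore infinite-dimensional. Requiring the constant terms to vanish as well imposes only finitely many conditions. ∎

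### G. Proof of Theorem 2

*Part (a).* The regression functions in $\Theta$ have uniform-norm metric entropy $O(\delta^{-1/s})$. For Gaussian errors and a class with this entropy, least squares has empirical error $O_P(n^{-s/(2s+1)})$ [19, Theorem 9.1].

The differences $\hat F_m-F_m$ are bounded in $H^s$, and hence uniformly Lipschitz. Their empirical and $L^2$ norms differ by $O(1/n)$. The interpolation inequality $\|u\|_r\le\|u\|_0^{1-r/s}\|u\|_s^{r/s}$ and Theorem 1(a) give the rate.

Two tasks assigned the same estimated function have proportional estimated components. Once the error is small enough, Assumption 2 forces them to use the same true function. All $L_j$ true functions are used, so the estimated and true partitions coincide.

*Part (b).* Choose $\gamma\in(\kappa,1/h)$ and a set $\mathcal A$ attaining $h$. Families $(u_a)_{a\in\mathcal A}$ of centered trigonometric polynomials of degree at most $\omega$ form a space of dimension $2\omega|\mathcal A|$. Removing all frequencies up to $\gamma\omega$ from $A_\lambda u$ imposes at most $(2\gamma\omega+1)|\mathcal N(\mathcal A)|$ conditions. For large $\omega$, there is a solution with $\sum_a\|u_a\|_0^2=1$.

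We have $\max x_e'\le\kappa<\gamma$. For $|k|\le\omega$ and $|k^*|>\gamma\omega$, repeated integration by parts gives
$$\int_{\mathbb T} e^{2\pi i(kx_e(t)-k^*t)}\,dt=O(|k^*|^{-q})\quad\text{for every }q.$$
Hence $\|A_\lambda u\|_\infty=O(\omega^{-q})$ for every $q$.

Take $\omega=\lceil n^\eta\rceil$ and replace $f$ by $f+c\omega^{-s}u$. For small $c$, this model lies in $\Theta$. The total variation distance between its data law and the true one tends to zero, while the components differ by at least $cn^{-s\eta}$ in $L^2$. Le Cam's two-point bound gives squared risk at least $cn^{-2s\eta}$. Since $\eta>0$ is arbitrary, (b) follows. ∎
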